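# Exponential expressivity of deep networks from a single point on a curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main result of Poole, Lahiri, Raghu, Sohl-Dickstein and Ganguli. A wide random network in the chaotic phase maps a circle to a curve whose length and global curvature are exponential in depth, whereas one hidden layer produces length at most linear in its width. Our proof follows a single point of the curve and never uses the two-point correlation map. Exponential global curvature needs only first derivatives, because a long closed curve confined to a ball must turn. This argument also covers nonlinearities with corners. For smooth nonlinearities, two further lines of Gaussian calculus give the exact curvature recursion. The large width limit is proved, not assumed.

## 1 Introduction

One way to measure what depth contributes to a neural network is to feed it a simple curve and examine the image. Poole et al. [1] did this for a circle, and their main result has two halves. In a wide random network, the metric and curvature of the image obey explicit recursions [1, Eq. (8)], so that in the chaotic phase its length and global curvature grow exponentially with depth. In a network with one hidden layer of bounded monotone neurons, no choice of weights gives more than linear growth of length with width [1, Theorem 1].

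Nearly all the work lies in the deep half. The derivation in [1] assumes self-averaging, obtains a map for the correlation of two inputs, and differentiates this map twice. It then extracts curvature from a fourth derivative of the limiting autocorrelation, which exchanges differentiation with the large width limit. Even the first step requires hypotheses on the nonlinearity [2].

Later work differentiates the network itself. Amari, Karakida and Oizumi [3] do so using a mean field factorization. The closest calculation to ours is by Singh and Singh [4, Proposition 2], who obtain the recursion for the variance of the second derivative without that factorization. They import Gaussianity of the derivatives from Hanin [5], and evaluate two terms involving $\phi'''$ which then cancel. For piecewise linear networks, length is studied directly in [6, 7, 8]. How much of this machinery does exponential expressivity require?

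Here we reduce it to the law of large numbers and an old inequality about curves. There are three simplifications.

1. **Global curvature needs no curvature calculation.** It is bounded below by length divided by radius, an inequality of Fáry and Chakerian [9, 10] with a one-line proof. This bound already has the exact exponential rate. We have not seen it used for this purpose.
2. **The exact recursion needs no third derivative.** A single integration by parts absorbs the cross term, so the two cancelling terms of [4] are never evaluated.
3. **The large width limit needs only one point.** One triangle inequality compares a layer with independent Gaussians, and rotational symmetry transfers the result to the whole circle. No limit theorem for random functions is used. The induction and its matrix square root representation follow Hanin [11, Lemma 2.4]; the direct comparison replaces his separate mean and variance arguments.

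The proof of the shallow half in [1] is already short. We keep its idea and only remove its use of derivatives of the nonlinearity. Complete proofs are in the Supplementary Material (SM).

## 2 A circle in a random network

Layer $l$ has $N_l$ neurons, with inputs $\mathbf h^l$ and activities $\mathbf x^l$ given by

$$\mathbf x^l=\phi(\mathbf h^l),\qquad \mathbf h^{l+1}=\mathbf W^{l+1}\mathbf x^l+\mathbf b^{l+1}. \tag{1}$$

The weights and biases are independent centered Gaussians of variances $\sigma_w^2/N_l>0$ and $\sigma_b^2\ge 0$. We take $\phi$ nonconstant and consider two levels of regularity.

- **(H1)** $\phi$ is continuous, and is $C^1$ off a finite set, with $\phi'$ polynomially bounded. We put $\phi'=0$ on that set.
- **(H2)** $\phi$ is $C^2$, with $\phi''$ polynomially bounded.

The second condition implies the first and holds for $\tanh$. The first also admits ReLU and hard tanh. Let $q^*>0$ be a fixed point of the variance, and define $\chi_1$ and, under (H2), $\chi_2$ as in [1]. With $h\sim\mathcal N(0,q^*)$,

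$$q^*=\sigma_w^2\,\mathbb E\,\phi(h)^2+\sigma_b^2,\qquad \chi_1=\sigma_w^2\,\mathbb E\,\phi'(h)^2,\qquad \chi_2=\sigma_w^2\,\mathbb E\,\phi''(h)^2. \tag{2}$$

We always have $\chi_1>0$, and the chaotic phase is $\chi_1>1$. As in [1], the initial curve is

$$\mathbf h^1(\theta)=\sqrt{N_1q^*}\,(\mathbf u^0\cos\theta+\mathbf u^1\sin\theta).$$

We draw the orthonormal pair $(\mathbf u^0,\mathbf u^1)$ uniformly, independently of the network. This makes precise the assumption in [1] that the inputs across a layer look Gaussian. Some such condition is necessary. For two coordinate vectors and $\phi=\tanh$, the quantity $|\partial_\theta\mathbf x^1|^2/N_1$ at $\theta=\pi/4$ equals $q^*\operatorname{sech}^4\sqrt{N_1q^*/2}$, which tends to $0$.

Write $\mathbf v=\partial_\theta\mathbf h$ and $\mathbf a=\partial_\theta^2\mathbf h$, computed by the chain rule. In a layer of width $N$, the normalized metric and extrinsic curvature are

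$$\bar g^E=\frac{|\mathbf v|^2}{N},\qquad \bar\kappa=\sqrt N\,\kappa,\qquad \kappa=\frac{\sqrt{|\mathbf v|^2|\mathbf a|^2-(\mathbf v\cdot\mathbf a)^2}}{|\mathbf v|^3}. \tag{3}$$

The length $\mathcal L^E$ is the supremum of the lengths of inscribed polygons. It equals $\int|\mathbf v|\,d\theta$ for Lipschitz curves, and we set $\bar{\mathcal L}^E=\mathcal L^E/\sqrt N$.

The global curvature, or length under the Gauss map, is $\mathcal L^G=\int\kappa|\mathbf v|\,d\theta$ for a closed $C^2$ curve with nonvanishing velocity. For other closed curves we use Milnor's extension of this quantity [12]: the supremum, over inscribed closed polygons, of the sum of the turning angles.

In every limit below, the depth is fixed and the widths tend to infinity at arbitrary relative rates.

## 3 Stretching inside a ball forces exponential curvature

**Theorem 1.** *Assume (H1), and put $g_l=q^*\chi_1^{\,l-1}$. For every $l$ and $\theta$, in probability,*

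$$\bar g^{E,l}(\theta)\to g_l,\qquad \bar{\mathcal L}^E(\mathbf h^l)\to2\pi\sqrt{g_l},\qquad \bar{\mathcal L}^E(\mathbf x^l)\to\frac{2\pi}{\sigma_w}\sqrt{g_{l+1}}.$$

*Moreover, for every $\varepsilon>0$, with probability tending to one,*

$$\mathcal L^G(\mathbf h^l)\ \ge\ (2\pi-\varepsilon)\,\chi_1^{(l-1)/2}.$$

The mechanism is as follows (see SM for the proof). In the limit, the input $h$ to a neuron and its velocity $v$ are independent Gaussians. The neuron emits velocity $\phi'(h)v$, so each layer multiplies the mean squared velocity by $\chi_1$. Meanwhile the squared radius per neuron stays at $q^*$.

Now a smooth closed curve with unit tangent $\hat{\mathbf v}$ satisfies

$$\mathcal L^E=\int\partial_\theta\mathbf h\cdot\hat{\mathbf v}\,d\theta=-\int\mathbf h\cdot\partial_\theta\hat{\mathbf v}\,d\theta\ \le\ \max_\theta|\mathbf h(\theta)|\;\mathcal L^G. \tag{4}$$

This is the Fáry–Chakerian inequality with its classical proof [10, 13]. Exponential length at a fixed radius therefore implies exponential global curvature.

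## 4 One more derivative gives the exact curvature

**Theorem 2.** *Assume (H2), and define $k_l>0$ by*

$$k_1^2=\frac1{q^*},\qquad k_{l+1}^2=\frac{3\chi_2}{\chi_1^2}+\frac{k_l^2}{\chi_1}. \tag{5}$$

*With probability tending to one, the velocity of $\mathbf h^l$ vanishes nowhere. For every $l$ and $\theta$, in probability,*

$$\bar\kappa^l(\theta)\to k_l,\qquad \mathcal L^G(\mathbf h^l)\to2\pi k_l\sqrt{g_l}.$$

The relations $g_{l+1}=\chi_1g_l$ and (5) are exactly the evolution equations [1, Eq. (8)]. In the chaotic phase, $k_l^2$ converges with depth to $3\chi_2/(\chi_1(\chi_1-1))$. The lower bound of Theorem 1 is then sharp up to a factor that stays bounded in depth.

The proof (see SM) adds the acceleration $a$ to the pair $(h,v)$ and runs the same induction.

## 5 One hidden layer gives only linear length

**Theorem 3.** *Let $\phi$ be non-decreasing with $\sup\phi-\inf\phi=R<\infty$. Let $\mathbf x^0(\theta)$ be a differentiable curve such that every one-dimensional projection of its velocity changes sign at most $s$ times. For any weights and biases, its image $\mathbf x^1(\theta)$ in a hidden layer of $n$ neurons has*

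$$\mathcal L^E\le n(1+s)R.$$

This is [1, Theorem 1]. The biases may be added before or after the nonlinearity, and $\phi$ need not be continuous.

On a circle, each neuron rises once and falls once per revolution, so the same proof gives $\bar{\mathcal L}^E\le2R\sqrt n$. (For $\tanh$ this is $4\sqrt n$; the constant printed in [1] omits a factor of two.) Combining this with Theorem 1 separates depth from width. With probability tending to one, every such shallow network that stretches a circle to the normalized length of the deep representation $\mathbf x^D$ has

$$n\ \ge\ (1-\varepsilon)\,\frac{\pi^2q^*}{\sigma_w^2R^2}\,\chi_1^{D}.$$

## 6 Discussion

Exponential global curvature follows from two facts about a wide chaotic network: speed is multiplied at every layer, and radius is not. The second derivative of $\phi$ determines the prefactor in Theorem 2, but it is not needed for the growth. In particular, Theorem 1 applies to hard tanh networks, for which the curvature recursion has no meaning.

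The scope is that of [1]. Widths diverge at fixed depth, and the comparison with shallow networks concerns the Euclidean length of hidden representations. The findings of [1] on decision boundaries are numerical, and we do not address them.

# Supplementary Material

## A Derivation of the mean field theory at one point

Let $J_i^l=(h_i^l,v_i^l,a_i^l)^T$ collect the input to neuron $i$ and its derivatives at $\theta$. With $e_1=(1,0,0)^T$, the chain rule applied to (1) gives

$$J_i^{l+1}=\sum_jW_{ij}^{l+1}\,\Phi(J_j^l)+b_i^{l+1}e_1,\qquad \Phi(h,v,a)=\begin{pmatrix}\phi(h)\\ \phi'(h)v\\ \phi''(h)v^2+\phi'(h)a\end{pmatrix}. \tag{6}$$

**Under (H1) alone, delete the third coordinate throughout.** The curves are then Lipschitz, and (6) gives their velocities for almost every $\theta$. Corners of $\phi$ cause no trouble, since a Lipschitz function has derivative zero almost everywhere on each level set.

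A shift of $\theta$ rotates $(\mathbf u^0,\mathbf u^1)$ into another uniform orthonormal pair. The joint law of the $J_i^l$ therefore does not depend on $\theta$, and in this appendix we take $\theta=0$.

### A.1 The covariance map

Put $\alpha_l=k_l^2g_l^2$, so that (5) reads $\alpha_1=q^*$ and $\alpha_{l+1}=3\chi_2g_l^2+\chi_1\alpha_l$. Define

$$K^l=\begin{pmatrix}q^*&0&-g_l\\0&g_l&0\\-g_l&0&\alpha_l\end{pmatrix}.$$

We claim that, for $Z^l=(h,v,a)^T\sim\mathcal N(0,K^l)$,

$$\sigma_w^2\,\mathbb E\big[\Phi(Z^l)\Phi(Z^l)^T\big]+\sigma_b^2e_1e_1^T=K^{l+1}. \tag{7}$$

Since $K^1$ is positive semidefinite, this also shows inductively that each $K^l$ is a covariance matrix.

The variable $v$ is symmetric and independent of $(h,a)$. The $(1,2)$ and $(2,3)$ entries on the left of (7) vanish because their integrands are odd in $v$. By (2), the $(1,1)$ entry is $q^*$ and the $(2,2)$ entry is $\chi_1g_l$. This is all that Theorem 1 needs.

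For the remaining two entries we use Gaussian integration by parts,

$$\mathbb E[aF(h,a)]=-g_l\,\mathbb E\,\partial_hF+\alpha_l\,\mathbb E\,\partial_aF.$$

This holds for every $C^1$ function $F$ with polynomially bounded gradient, even if $(h,a)$ is degenerate. Taking $F=\phi\phi'$ in the first line below and $F=a\phi'^2$ in the second,

$$\mathbb E[\Phi_1\Phi_3]=g_l\,\mathbb E[\phi\phi'']+\mathbb E[a\phi\phi']=-g_l\,\mathbb E\,\phi'^2,$$

$$\mathbb E[\Phi_3^2]=3g_l^2\,\mathbb E\,\phi''^2+2g_l\,\mathbb E[a\phi'\phi'']+\mathbb E[a^2\phi'^2]=3g_l^2\,\mathbb E\,\phi''^2+\alpha_l\,\mathbb E\,\phi'^2.$$

Multiplying by $\sigma_w^2$ gives $-g_{l+1}$ and $\alpha_{l+1}$, which proves (7).

### A.2 Self-averaging

Write $X\rightsquigarrow c$ if $X\to c$ in $L^p$ for every finite $p\ge1$. By uniform integrability, this is equivalent to convergence in probability with each moment staying bounded. It is therefore preserved by continuous, polynomially bounded maps.

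Call a Borel function $f(h,v,a)$ *admissible* if it is polynomially bounded and is continuous wherever $h$ avoids some finite set. The entries of $\Phi\Phi^T$ are admissible. Write $\langle f\rangle_l=N_l^{-1}\sum_if(J_i^l)$.

**Lemma.** *For every $l$ and every admissible $f$, we have $\langle f\rangle_l\rightsquigarrow\mathbb Ef(Z^l)$.*

*Proof.* Suppose that the $J_i^l$ have the joint law of $B\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors and $B$ is a random matrix such that:

- $B\to B_\infty$ in probability, with $B_\infty$ deterministic and $B_\infty B_\infty^T=K^l$;
- the law of $(B,\xi_i)$ does not depend on $i$;
- each moment of $B\xi_1$ stays bounded.

Then the triangle inequality gives

$$\big\|\langle f\rangle_l-\mathbb Ef(Z^l)\big\|_p\le\big\|f(B\xi_1)-f(B_\infty\xi_1)\big\|_p+\Big\|\frac1{N_l}\sum_if(B_\infty\xi_i)-\mathbb Ef(Z^l)\Big\|_p.$$

Both random variables on the right have bounded moments. The first tends to zero in probability because $f$ is almost surely continuous at $B_\infty\xi_1$, as $q^*>0$. The second does so by the law of large numbers. It remains to exhibit $B$, which we do by induction.

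*First layer.* Take $\xi_i\in\mathbb R^2$ and $S=N_1^{-1}\sum_i\xi_i\xi_i^T$, so that $S\to I$ in probability. The matrix with rows $(S^{-1/2}\xi_i)^T/\sqrt{N_1}$ has orthonormal columns and a rotation invariant law, so its columns can serve as $\mathbf u^0,\mathbf u^1$. Thus we may take

$$B=B_\infty S^{-1/2},\qquad B_\infty(y_1,y_2)^T=\sqrt{q^*}\,(y_1,y_2,-y_1)^T.$$

For the moments, write a standard Gaussian vector $\mathbf z\in\mathbb R^{N_1}$ as $|\mathbf z|\mathbf u$, with $\mathbf u$ uniform and independent of $|\mathbf z|$. Jensen's inequality gives $N_1^m\,\mathbb Eu_1^{2m}\le\mathbb E|\mathbf z|^{2m}\,\mathbb Eu_1^{2m}=\mathbb Ez_1^{2m}$ for each integer $m\ge1$.

*From layer $l$ to layer $l+1$.* Conditionally on layer $l$, the vectors (6) are independent centered Gaussians with common covariance

$$\Sigma=\sigma_w^2\langle\Phi\Phi^T\rangle_l+\sigma_b^2e_1e_1^T.$$

By the induction hypothesis and (7), $\Sigma\rightsquigarrow K^{l+1}$. Take $B=\Sigma^{1/2}$, with the $\xi_i$ independent of $\Sigma$. The square root is continuous on positive semidefinite matrices, and $|B\xi_1|^2\le(\operatorname{tr}\Sigma)|\xi_1|^2$. All three conditions follow. ∎

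## B Derivation of length and curvature

### B.1 From one point to the whole circle

Fix $l$, and let $G(\theta)=N_l^{-1}\sum_iJ_i^l(J_i^l)^T$ be the normalized Gram matrix of $\mathbf h,\mathbf v,\mathbf a$. The lemma gives $G(\theta)\rightsquigarrow K^l$.

If $X(\theta)$ is a function of the $J_i^l(\theta)$ with $X(0)\rightsquigarrow c$, then shift invariance gives

$$\mathbb E\int_0^{2\pi}|X(\theta)-c|\,d\theta=2\pi\,\mathbb E|X(0)-c|\to0. \tag{8}$$

Every Lipschitz function $F$ on $[0,2\pi]$ satisfies $\max|F|\le\int(|F|+|F'|)\,d\theta$. We have $\partial_\theta G_{11}=2G_{12}$ and, under (H2), $\partial_\theta G_{22}=2G_{23}$. Since $K^l_{12}=K^l_{23}=0$, equation (8) shows that, in probability,

$$\max_\theta|G_{11}-q^*|\to0\qquad\text{and, under (H2),}\qquad\max_\theta|G_{22}-g_l|\to0. \tag{9}$$

### B.2 Proof of Theorem 1

The lemma gives

$$\bar g^{E,l}=G_{22}\rightsquigarrow g_l,\qquad \frac{|\partial_\theta\mathbf x^l|^2}{N_l}=\langle\Phi_2^2\rangle_l\rightsquigarrow\frac{g_{l+1}}{\sigma_w^2}.$$

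Applying (8) to the square roots yields both length limits.

Inequality (4) also holds without smoothness. For an inscribed closed polygon with vertices $p_j$ and unit edge directions $t_j$, summation by parts gives

$$\sum_j|p_{j+1}-p_j|=\sum_jp_j\cdot(t_{j-1}-t_j)\le\max_\theta|\mathbf h|\sum_j\angle(t_{j-1},t_j),$$

and we take the supremum over polygons. Hence, by (9),

$$\mathcal L^G(\mathbf h^l)\ \ge\ \frac{\bar{\mathcal L}^E(\mathbf h^l)}{\max_\theta\sqrt{G_{11}}}\ \to\ 2\pi\sqrt{g_l/q^*}=2\pi\chi_1^{(l-1)/2}$$

in probability. ∎

### B.3 Proof of Theorem 2

By (9), $G_{22}$ converges uniformly to $g_l>0$. So, with probability tending to one, the velocity vanishes nowhere. Put $X=\sqrt{G_{22}G_{33}-G_{23}^2}$, so that $X\rightsquigarrow\sqrt{g_l\alpha_l}=k_lg_l^{3/2}$. By (3),

$$\bar\kappa^l=\frac{X}{G_{22}^{3/2}}\to k_l,\qquad \mathcal L^G(\mathbf h^l)=\int_0^{2\pi}\frac{X}{G_{22}}\,d\theta\to2\pi k_l\sqrt{g_l}$$

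in probability. The second limit uses (8) for the numerator and (9) for the denominator. ∎

## C The length bound for one hidden layer

*Proof of Theorem 3.* Each projection of $\mathbf x^0$ consists of at most $s+1$ monotone pieces. Each neuron $x_i^1$ is a monotone function of one such projection, so it has at most $s+1$ monotone pieces, each of height at most $R$. For any $\theta_0<\dots<\theta_m$, therefore,

$$\sum_j|\mathbf x^1(\theta_j)-\mathbf x^1(\theta_{j-1})|\le\sum_{i=1}^n\sum_j|x_i^1(\theta_j)-x_i^1(\theta_{j-1})|\le n(1+s)R.$$

The supremum of the left side is $\mathcal L^E$. ∎
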